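\documentclass[a4paper,UKenglish]{lipics-v2019}

\newcommand{\Baire}{\mathbb{N}^\mathbb{N}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\kk}{\mathbf{k}}
\newcommand{\kb}{\mathbf{k}_\bot}
\newcommand{\maj}{\operatorname{maj}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Con}{\mathrm{Con}}
\newcommand{\Ex}{\mathrm{existsLearner}}
\newcommand{\Find}{\mathrm{findLearner}}
\newcommand{\opt}{\operatorname{opt}}
\newcommand{\err}{\operatorname{err}}

\title{A Trichotomy for the Synthesis of Verified Learners}
\author{Claude}{}{}{}{}
\date{Autonomous unpublished manuscript}
\titlerunning{A Trichotomy for the Synthesis of Verified Learners}
\authorrunning{Claude}
\Copyright{Claude}
\ccsdesc{Theory of computation~Computability}
\keywords{computable analysis, verified machine learning, synthesis, constraint satisfaction}
\nolinenumbers
\hideLIPIcs

\begin{document}
\maketitle

\begin{abstract}
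Given criteria that say which classifiers are acceptable for which training data, is there a learner that always meets them, and can it be computed? We answer these questions of Crook, Morgan, Pauly and Roggenbach. For every finite vocabulary of verification tests, with any number of colours, the existence problem for polyhedral criteria of fixed dimension is in P, is NP-complete, or is equivalent to the halting problem. An explicit finite condition marks the border of decidability, and beyond it two training points in the unit interval suffice for undecidability. Even the best training accuracy that a learner can guarantee is not computable. If a learner exists, one can be computed on compact domains, while on the real line there need not be a hyperarithmetical one.
\end{abstract}

\section{Introduction}

Verification of machine learning (ML) usually starts after training: one is handed a classifier and checks it. It would be better to fix the requirements first, and to derive a training procedure whose output is certain to pass the check. Crook, Morgan, Pauly and Roggenbach \cite{cmpr} used computable analysis to say what can be checked, independently of any ML model. They close by asking about synthesis: whether a learner meeting given criteria exists, and whether it can be computed from them.

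In their framework a classifier assigns to a point a colour from $\kk=\{0,\ldots,k-1\}$, or gives no answer, written $\bot$. A learner maps training data to classifiers. Both maps are continuous, as all computable maps on exact real data are. For all training data of some specified shape, we might demand that the classifier
\begin{itemize}
\item gives colour $0$ to the whole of a certain region;
\item assigns a constant colour on at least one of two regions;
\item reproduces all but five of the training labels.
\end{itemize}
It is not enough that each data set has an acceptable classifier. Consider the labelled points
\[ s_t=\bigl((\tfrac t2,0),(\tfrac12,0),(\tfrac12,1),(\tfrac{1+t}2,1)\bigr),\qquad t\in[0,1]. \]
Each $s_t$ can be fitted with one error. A learner achieving this must give the point $\frac12$ colour $1$ at $t=0$ and colour $0$ at $t=1$. For some $t$ in between it gives no answer there, and makes two errors.

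Our main result, Theorem~\ref{thm:main}, determines how hard it is to detect such obstructions. We consider finite lists of rules of the form ``if the data lie in this polyhedron, then the colours of these regions pass this test'', with tests from a finite vocabulary. \emph{For every vocabulary, existence of a learner is in P, NP-complete, or $\Sigma^0_1$-complete.} The decidable vocabularies are exactly those satisfying one of two closure conditions, local relatives of Horn-SAT and 2-SAT. Every other vocabulary is undecidable for two training points in $[0,1]$, even if each data set has an acceptable classifier. The second demand in our list is such a case. So is the third (Theorem~\ref{thm:five}).

The extension problem of homotopy theory is undecidable \cite{ckmvw}, so one may expect \emph{some} criteria to be undecidable. The main work is to show that every vocabulary outside the two families is.

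Section~\ref{sec:background} collects the background. Section~\ref{sec:find} settles the easier question, that of computing a learner known to exist. Section~\ref{sec:exists} proves the trichotomy, and Section~\ref{sec:accuracy} treats training accuracy. Section~\ref{sec:reflections} discusses the scope of the results.

\section{Classifiers, learners and finite spaces}
\label{sec:background}

We fix $k\ge2$ and use represented spaces as in \cite{cmpr,pauly}. Thus $\mathcal C(\X,\mathbf Y)$ is the space of continuous maps, and $\mathcal O(\X)$ the space of open sets, given by semidecision procedures. Universal quantification over a compact set computably preserves openness \cite[Proposition 42]{pauly}.

The space $\kb=\kk\cup\{\bot\}$ is ordered by $\bot\le c$ for each colour $c$, and its open sets are the up-sets. For a computable metric space $\X$, a \emph{classifier} is an element of $\mathcal C(\X,\kb)$ and a \emph{learner} is an element of $\mathcal C((\X\times\kk)^*,\mathcal C(\X,\kb))$. Equivalently, a learner is a continuous map $(\X\times\kk)^*\times\X\to\kb$. We write $D_n=(\X\times\kk)^n$.

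For a classifier $f$ and a non-empty compact set $A$, put $f[A]=c$ if $f$ has colour $c$ throughout $A$, and $f[A]=\bot$ if there is no such colour. This value is computable from $f$ and $A$ by the operation $\mathrm{forallValue}$ of \cite{cmpr}.

\subsection*{Topological prerequisites}

Call subsets $(E_c)_{c\in\kk}$ of a metric space \emph{separated} if $E_c\cap\overline{E_e}=\emptyset$ whenever $c\ne e$.

\begin{lemma}\label{lem:nearest}
If $(E_c)_{c\in\kk}$ are separated in $M$, some continuous map $M\to\kb$ has value $c$ on $E_c$ for every $c$.
\end{lemma}
\begin{proof}
Give $z$ colour $c$ iff $\dist(z,E_c)<\dist(z,E_e)$ for all $e\ne c$, where $\dist(z,\emptyset)=\infty$.
\end{proof}

Subsets $Q\subseteq\kb^m$ carry the product order and topology. A tuple is \emph{total} if it contains no $\bot$. Two tuples are \emph{consistent} if they have a common upper bound in $\kb^m$. A \emph{fence} is a sequence in which consecutive terms are comparable. We use the following facts \cite{mccord,barmak}. Maps between such sets are continuous iff they are monotone. Two points lie in the same component iff they are joined by a path, iff they are joined by a fence. The \emph{order complex} $\Delta Q$, whose simplices are the chains of $Q$, is weakly homotopy equivalent to $Q$. Pointwise comparable monotone maps induce homotopic maps of order complexes, so $\Delta Q$ is contractible if $Q$ has a least or a greatest element. Note also that a coordinate which is not constant on a connected set takes the value $\bot$ on it.

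Semialgebraic sets are given by formulas with rational coefficients. First-order statements about them are decidable, and a compact semialgebraic set can be effectively triangulated so that finitely many given closed semialgebraic subsets become subcomplexes \cite{bpr}. A \emph{polyhedron} is a finite union of rational polytopes, given by their vertices.

\section{Computing a learner from its criteria}
\label{sec:find}

\begin{definition}\label{def:criterion}
A \emph{criterion} is a set $\Phi\in\mathcal O((\X\times\kk)^*\times\mathcal C(\X,\kb))$. A learner $L$ \emph{meets} $\Phi$ if $(s,L(s))\in\Phi$ for all $s$. We call $\Phi$ \emph{pointwise satisfiable} if for every $s$ there is an $f$ with $(s,f)\in\Phi$. The partial multi-valued map $\Find$ sends a criterion to any learner meeting it.
\end{definition}

Openness says precisely that an acceptable classifier can be verified to be so.

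\begin{proposition}\label{prop:compact}
Let $\X$ be a computably compact computable metric space. Given $\Phi$ and $n$, it is semidecidable whether some learner meets $\Phi$ on $D_n$. The map $\Find$ is computable.
\end{proposition}
\begin{proof}
Put $M=D_n\times\X$. As $D_n$ is computably compact, the maps in $\mathcal C(M,\kb)$ that meet $\Phi$ on $D_n$ form an open set $\mathcal U$ computable from $\Phi$ and $n$. Call a map \emph{finite} if it is given by a finite list of coloured rational open balls, where the centres of differently coloured balls are further apart than the sum of their radii. The finite maps can be enumerated.

They are also dense. Given $g$, the sets $\{z\mid \dist(z,M\setminus g^{-1}(c))\ge2^{-j}\}$ for $c\in\kk$ are compact and disjoint, so some finite $g_j$ agrees with $g$ on them. The sequence $g_j$ converges continuously to $g$, and hence converges in $\mathcal C(M,\kb)$. So a search for a finite map in $\mathcal U$ succeeds iff $\mathcal U\ne\emptyset$. Searching once for each $n$ computes $\Find$.
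\end{proof}

For a computable criterion on a compact domain, it therefore makes no difference whether we ask for a continuous or a computable learner. Local compactness does not suffice for this. Let $\mathrm C_{\Baire}$ be the problem of finding an infinite path through a tree $T\subseteq\mathbb N^*$ that has one \cite{bgp}.

\begin{proposition}\label{prop:line}
For $\X=\mathbb R$, the map $\Find$ is Weihrauch equivalent to $\mathrm C_{\Baire}$. Existence of a learner for a computable criterion is $\Sigma^1_1$-complete, and some computable criterion is met by a learner but by no hyperarithmetical one.
\end{proposition}
\begin{proof}
Learners are described by sequences $p$ of coloured, possibly empty, rational open boxes, subject to the closed condition that boxes of different colours are disjoint. Let $K_j$ be the compact set of data sets with at most $j$ points, all in $[-j,j]$. Meeting $\Phi$ on $K_j$ is semidecidable from $p$. The pairs $(p,(t_j)_j)$ for which the $j$-th procedure accepts within $t_j$ steps, for all $j$, are the paths through a tree computable from a name of $\Phi$.

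Conversely, let $T$ be a tree. For $w\in\mathbb N^j$ let $U_w$ be the open set of classifiers $f$ such that $f(0)f(1)f(2)\cdots$ begins with $0^{w_1}1\cdots0^{w_j}1$. On the one-point data set $(x,0)$, accept $f$ iff $f\in U_w$ for some $w\in T$ with $|w|>x-1$. On other data accept everything. A path through $T$ gives a constant learner meeting this criterion. If $L$ meets it, the disjoint open sets $\{x\mid L(x,0)\in U_w\}$ with $w\in T\cap\mathbb N^j$ cover the connected set $[j,\infty)$. So a single word $w^j$ serves for all $x\ge j$. It can be read off from $L(j,0)$, and the words $w^j$ form a path.

Both translations preserve the existence of solutions. The remaining claims follow because having a path is $\Sigma^1_1$-complete for computable trees, and some computable tree has paths but no hyperarithmetical path \cite{rogers}.
\end{proof}

\section{Deciding whether a learner exists}
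\label{sec:exists}

A general criterion may contain an arbitrary program, which makes undecidability uninformative. We now consider criteria that are written down explicitly. From here on $\X=[0,1]^d$.

\begin{definition}
A \emph{test} is an open set $R\subseteq\kb^r$. A \emph{vocabulary} $\Gamma$ is a finite set of tests that includes $\{c\}$ for each colour $c$. A \emph{$\Gamma$-criterion} consists of numbers $n,d\ge1$ and
\begin{itemize}
\item \emph{regions}: compact semialgebraic sets $A_1,\ldots,A_m\subseteq D_n\times\X$ whose fibres $A_i(s)\subseteq\X$ are all non-empty;
\item finitely many \emph{rules} $(G,R,i_1,\ldots,i_r)$, with $R\in\Gamma$ and a closed semialgebraic \emph{guard} $G\subseteq D_n$.
\end{itemize}
It accepts $(s,f)$ if $(f[A_{i_1}(s)],\ldots,f[A_{i_r}(s)])\in R$ for every rule with $s\in G$. It is \emph{polyhedral} if its regions and guards are polyhedra. The problem $\Ex_{n,d}(\Gamma)$ asks whether a given polyhedral $\Gamma$-criterion with parameters $n,d$ is met by a learner.
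\end{definition}

A $\Gamma$-criterion computably yields a criterion in the sense of Definition~\ref{def:criterion}, since $s\notin G$ is semidecidable and $A_i(s)$ is computable as a compact set. Regions may be fixed test points or may move with the data, like balls around the training points.

We need two operations on $\kb$, applied to tuples coordinatewise. Let $\maj(x,y,z)$ be the colour occurring at least twice among $x,y,z$, and $\bot$ if there is none. For a colour $c$ let
\[ x\sqcap_c y=\begin{cases} c&\text{if $x=c$ or $y=c$,}\\ x&\text{if $x=y$,}\\ \bot&\text{otherwise.}\end{cases} \]
Both operations are monotone and idempotent.

\begin{definition}
A vocabulary is \emph{locally $c$-Horn} if $a\sqcap_cb\in R$ for all its tests $R$ and all \emph{consistent} $a,b\in R$. It is \emph{componentwise bijunctive} if every component of each of its tests is closed under $\maj$. It is \emph{tame} if it is componentwise bijunctive or locally $c$-Horn for some $c$, and \emph{wild} otherwise.
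\end{definition}

Tameness can be checked by inspecting the tables of the tests.

\begin{example}\label{ex:vocab}
A \emph{clause} is a test of the form $x_1=c_1\vee\dots\vee x_r=c_r$ with colours $c_i$. Clauses with $r\le2$ are connected and closed under $\maj$. Clauses in which at most one $c_i$ differs from $c$ are closed under $\sqcap_c$. Tests containing only total tuples satisfy both tameness conditions trivially. On the other hand, any vocabulary containing $x\ne\bot\vee y\ne\bot$ is wild. This test is connected and excludes $(\bot,\bot)$, which equals $\maj((0,\bot),(1,\bot),(\bot,0))$ and also $(e,\bot)\sqcap_c(\bot,e)$ for $e\ne c$.
\end{example}

A \emph{constraint} is a formula $R(z_1,\ldots,z_r)$ in which each $z_i$ is a variable or an element of $\kb$. A \emph{system} consists of a finite simplicial complex $B$ and finitely many constraints in $m$ variables, each attached to a subcomplex. A \emph{solution} is a continuous map $u:B\to\kb^m$ satisfying each constraint on its subcomplex.

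\subsection{Tame vocabularies}

Given a $\Gamma$-criterion, triangulate $D_n$ so that the guards and the compact sets $O_{ij}=\{s\mid A_i(s)\cap A_j(s)\ne\emptyset\}$ are subcomplexes. The \emph{associated system} has a variable $x_i$ for each region, the constraint $R(x_{i_1},\ldots,x_{i_r})$ on the guard of each rule, and $\Con(x_i,x_j)$ on $O_{ij}$. Here $\Con\subseteq\kb^2$ is the consistency relation.

\begin{lemma}\label{lem:system}
A $\Gamma$-criterion is met by a learner iff its associated system has a solution.
\end{lemma}
\begin{proof}
A learner $L$ meeting it gives the solution $u_i(s)=L(s)[A_i(s)]$.

Conversely, let the triangulation have $N$ vertices. Define $\rho:D_n\to D_n$ by replacing each barycentric coordinate $t$ by $\max(0,t-\frac1{2N})$ and normalising. This continuous map sends a neighbourhood of each simplex into that simplex. Composing a solution with $\rho$ gives a solution $u$ that satisfies each constraint on a neighbourhood of its subcomplex. Put
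\[ E_c=\bigcup\nolimits_i\{(s,x)\in A_i\mid u_i(s)=c\}. \]
Suppose $(s,x)\in E_c\cap\overline{E_e}$ with $c\ne e$. Then for some $i,j$ we have $(s,x)\in A_i$ with $u_i(s)=c$, and points $(s_l,x_l)\in A_j$ with $u_j(s_l)=e$ converging to $(s,x)$. As $A_j$ is closed, $s\in O_{ij}$. For large $l$, therefore, $u_i(s_l)=c$ is consistent with $u_j(s_l)=e$, which is false. So the $E_c$ are separated, and Lemma~\ref{lem:nearest} gives a learner with $L(s)[A_i(s)]\ge u_i(s)$. It meets the criterion because tests are up-sets.
\end{proof}

\begin{lemma}\label{lem:tame}
Let $\Gamma$ be tame, and let $Q\subseteq\kb^m$ be given by a conjunction of constraints over $\Gamma\cup\{\Con\}$. Then each component of $Q$ has trivial homotopy groups, and any two of its points are joined by a fence with at most $4m$ steps.
\end{lemma}
\begin{proof}
Monotone operations preserve $\Con$, as they can be applied to the common upper bounds.

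\emph{Componentwise bijunctive case.} A component $C$ of $Q$ is mapped into a single component of each test involved, so $\maj(C^3)\subseteq Q$. This image is connected and contains $C$, so it equals $C$. For $a\in C$ and $j\ge1$ we obtain a homomorphism $\mu:\pi_j(C,a)^3\to\pi_j(C,a)$. Since $\maj(x,x,x)=x$ and $\maj(x,a,a)=a$, every $g$ satisfies
\[ g=\mu(g,g,g)=\mu(g,1,1)\,\mu(1,g,1)\,\mu(1,1,g)=1. \]
(This argument is due to Taylor \cite{taylor}.) Now view $\kb$ as a star graph with centre $\bot$, so that $\maj$ is its median, and add up distances over the coordinates. Let $(z_l)$ be a fence in $C$ from $a$ to $b\ne a$. Then $(\maj(a,b,z_l))$ is another, all of whose points lie on geodesics from $a$ to $b$. Its first point other than $a$ is comparable with $a$ and closer to $b$. Repeating this reaches $b$ within $2m$ steps.

\emph{Locally $c$-Horn case.} The operation $\sqcap=\sqcap_c$ is the meet for a second order, given by $c\prec\bot\prec e$ for all colours $e\ne c$ and extended coordinatewise. The set $Q$ is closed under $\sqcap$ on consistent pairs. We show, by induction on the size of any set with this property, that each component has a contractible order complex and a \emph{root} that all its points reach by a $\prec$-decreasing fence. Such fences have at most $2m$ steps, so this suffices.

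Let $a$ be $\prec$-maximal in $Q$. Then $Q\setminus\{a\}$ has the closure property too. If $a$ is $\le$-comparable with no other point, we are done. Otherwise put $U=\{b\in Q\mid b>a\}$ and $W=\{b\in Q\mid b<a\}$. For $b\in U\cup W$, the point $r(b)=a\sqcap b\in Q$ lies between $a$ and $b$ in the order $\le$. Moreover $r(b)\prec a$, since $r(b)=a$ would give $a\prec b$. Thus $r$ is a monotone self-map of $U$ and of $W$, comparable with the identity on each.

The set $r(U)$ consists of the points of $U$ obtained from $a$ by changing some entries $\bot$ to $c$. The set $r(W)$ consists of the points of $W$ obtained by changing some colours other than $c$ to $\bot$. Within either set any two points are consistent, and $\sqcap$ takes the union of their changes. Hence $r(U)$ has a $\le$-greatest and $r(W)$ a $\le$-least element, unless they are empty. So each of $\Delta U$ and $\Delta W$ is empty or contractible, and they are not both empty. Their join, which is the link of $a$ in $\Delta Q$, is contractible. Therefore $\Delta(Q\setminus\{a\})\hookrightarrow\Delta Q$ is a homotopy equivalence, and $a$ reaches the root of its component via any $r(b)$.
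\end{proof}

Let $\mathrm{CSP}(\Gamma,\le)$ be the satisfiability problem over $\kb$ for conjunctions of relations from $\Gamma\cup\{\le\}$ applied to variables.

\begin{proposition}\label{prop:tame}
Existence of a learner for $\Gamma$-criteria is decidable if $\Gamma$ is tame or $n=d=1$. For tame $\Gamma$ and fixed $n,d$, the problem $\Ex_{n,d}(\Gamma)$ is polynomial-time many-one equivalent to $\mathrm{CSP}(\Gamma,\le)$.
\end{proposition}
\begin{proof}
For a simplex $\sigma$ of the associated system, let $Q_\sigma$ be the set of tuples satisfying the constraints whose subcomplex contains $\sigma$. Then $Q_\tau\subseteq Q_\sigma$ for faces $\tau$ of $\sigma$, and a continuous $u$ is a solution iff $u(\sigma)\subseteq Q_\sigma$ for all $\sigma$. A solution on the $1$-skeleton exists iff
\begin{quote}
$(*)$ there are $q_v\in Q_v$ for the vertices $v$ such that, for each edge $vw$, the points $q_v$ and $q_w$ lie in one component of $Q_{vw}$.
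\end{quote}
If $\Gamma$ is tame, such a solution extends over the higher simplices in order of dimension. Indeed, the boundary of a simplex $\sigma$ of dimension at least two is mapped into one component of $Q_\sigma$, and Lemma~\ref{lem:tame} applies. If $n=d=1$ there are no higher simplices. As $(*)$ is decidable, the first claim follows from Lemma~\ref{lem:system}.

For polyhedra of fixed dimension we can triangulate in polynomial time, by barycentrically subdividing an arrangement of defining hyperplanes. By Lemma~\ref{lem:tame}, the edge condition in $(*)$ says that there are tuples $q_v=z_0\le z_1\ge z_2\le\dots\ge z_{8m}=q_w$ in $Q_{vw}$. Replacing each $\Con(x,y)$ by $x\le t\wedge y\le t$ with a fresh $t$ turns $(*)$ into an instance of $\mathrm{CSP}(\Gamma,\le)$.

Conversely, given an instance, choose distinct rational points $o_v\in\X$ for its variables. Let $A_v$ be the constant region consisting of $o_v$ and all $o_w$ for which the instance has a chain $v\le\dots\le w$. Turn the constraints over $\Gamma$ into rules with guard $D_n$. An accepted classifier $f$ gives the satisfying assignment $v\mapsto f[A_v]$. For a satisfying assignment $h$, a classifier with $f(o_v)=h(v)$ for all $v$ has $f[A_v]=h(v)$, and gives a constant learner meeting the criterion.
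\end{proof}

\subsection{Wild vocabularies define loops}

Call a subset of $\kb^m$ \emph{definable} if it is a union of components of a set given by a conjunction of constraints over $\Gamma$. Definable sets are up-sets. They are closed under conjunction, and under permuting, fixing and identifying coordinates.

For an up-set $Q$ and $z\in\kb$, the \emph{slice} $Q_z$ is $\{y\mid(z,y)\in Q\}$. Note that $Q_\bot\subseteq Q_c$ for every colour $c$. The graph $\mathcal G(Q)$ has a vertex $(z,C)$ for each component $C$ of each slice $Q_z$, and an edge between $(\bot,C)$ and $(c,C')$ whenever $c\in\kk$ and $C\subseteq C'$.

\begin{lemma}\label{lem:graph}
If all components of all slices of the up-set $Q$ are simply connected, then the components of $Q$ correspond to those of $\mathcal G(Q)$ and have the same fundamental groups. In particular these groups are free.
\end{lemma}
\begin{proof}
Let $Q^c$ be the part of $Q$ with first coordinate in $\{\bot,c\}$. Then $\Delta Q$ consists of the complexes $\Delta Q^c$ glued along $\Delta Q_\bot$. The map $(z,y)\mapsto(c,y)$ dominates the identity of $Q^c$. It thus induces a homotopy equivalence $\Delta Q^c\to\Delta Q_c$, which extends the inclusion $\Delta Q_\bot\to\Delta Q_c$. Hence $\Delta Q$ is homotopy equivalent to the mapping cylinders of these inclusions, glued along $\Delta Q_\bot$. This is a graph of simply connected spaces over $\mathcal G(Q)$, and van Kampen's theorem gives the claim (see \cite[Sections 1.B and 4.G]{hatcher}).
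\end{proof}

\begin{proposition}\label{prop:wild}
If $\Gamma$ is wild, some definable set has a component that is not simply connected.
\end{proposition}
\begin{proof}
Assume that all components of definable sets are simply connected, and that $\Gamma$ is not locally $c$-Horn for any $c$. We show that it is componentwise bijunctive. By Lemma~\ref{lem:graph}, $\mathcal G(Q)$ is a forest for every definable $Q$.

\smallskip\emph{Step 1. For each colour $c$ there are colours $e,e'\ne c$ and a connected definable $O\subseteq\kb^2$ that contains $(e,\bot)$ and $(\bot,e')$ but not $(\bot,\bot)$.}

Take $R\in\Gamma$ and consistent $a,b\in R$ with $g=a\sqcap_cb\notin R$. The least upper bound $t$ of $a$ and $b$ lies in $R$, and $g\le t$. Choose a maximal $h\notin R$ with $g\le h\le t$, and put $J=\{i\mid h_i\ne t_i\}\ne\emptyset$. For $i\in J$ we have $g_i=h_i=\bot$, so $t_i\ne c$ and one of $a_i,b_i$ is $\bot$. If $|J|=1$, then $a\le h$ or $b\le h$, contradicting $h\notin R$. So we can leave two coordinates $i,j\in J$ free and fix all others as in $h$. By maximality, the resulting set contains $(t_i,\bot)$ and $(\bot,t_j)$. Let $O$ be the component of $(t_i,t_j)$.

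\smallskip Call a colour $c$ a \emph{detour} if, for some definable $Q$, two points $q,q'$ in different components of $Q_\bot$ lie in the same component of $Q_c$.

\smallskip\emph{Step 2. No colour is a detour.}

Suppose $c$ is one, witnessed by $Q,q,q'$, and take $O,e,e'$ from Step 1. We claim that $e$ or $e'$ is a detour too. If $e$ is not, then $q,q'$ lie in different components of $Q_e$. Consider
\[ P=\{(x',x,y)\mid (x,x')\in O,\ (x,y)\in Q\}. \]
On $P_\bot$ the coordinate $x$ is never $\bot$, so it is constant along fences. Thus $(e,q)$ and $(e,q')$ lie in different components of $P_\bot$. In $P_{e'}=Q$ they are joined via $(\bot,q),(c,q),\ldots,(c,q'),(\bot,q')$. This proves the claim.

So there is a second detour $c'\ne c$, witnessed by some $Q',r,r'$. The definable set $P'=\{(x,y,y')\mid(x,y)\in Q,\ (x,y')\in Q'\}$ has slices $Q_z\times Q'_z$. The points $(q,r),(q',r),(q',r'),(q,r')$ lie in four different components of $P'_\bot$. Cyclically consecutive ones are joined in $P'_c,P'_{c'},P'_c,P'_{c'}$ respectively. This is a closed walk without backtracking in the forest $\mathcal G(P')$, a contradiction.

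\smallskip\emph{Step 3. Fixing coordinates of a connected definable set $C$ leaves a connected or empty set.}

The graph $\mathcal G(C)$ is connected. By Step 2, its vertices $(c,\cdot)$ with $c\in\kk$ have degree at most one. So it is a single vertex, or a star with one leaf of each colour. Each slice thus has at most one component, and we iterate.

\smallskip Now let $C$ be a component of a test in $\Gamma$, and let $a\notin C$. As $C$ is an up-set, we can choose a minimal set $J$ of coordinates such that no point of $C$ is $\le a$ on $J$.

\smallskip\emph{Step 4. The projection of $C$ to $J$ is a clause $\bigvee_{i\in J}x_i=c_i$ that is false at $a$.}

We first show by induction on $|I|$ that for $I\subseteq J$ and $i\in J\setminus I$, some point of $C$ is $\bot$ on $I$ and agrees with $a$ on $J\setminus(I\cup\{i\})$. For $I=\emptyset$ this follows from minimality of $J$ and upward closure. To add $j\ne i$ to $I$, take the points $b$ for $(I,i)$ and $b'$ for $(I,j)$. Both are $\bot$ on $I$ and agree with $a$ on $J\setminus(I\cup\{i,j\})$. By Step 3, the points of $C$ with these two properties form a connected set. We have $b_j=a_j$, and $b'_j\ne a_j$ by the choice of $J$. So coordinate $j$ is $\bot$ somewhere on this set, as required.

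In particular, for each $i\in J$ some $b^i\in C$ is $\bot$ on $J\setminus\{i\}$. By the choice of $J$, its entry $c_i=b^i_i$ is a colour different from $a_i$. So the clause is false at $a$, and it is contained in the projection by upward closure.

Suppose some $b\in C$ violates the clause, and choose one with $I=\{i\in J\mid b_i=\bot\}$ maximal. By the choice of $J$ there is an $i\in J\setminus I$. By Step 3, a fence joins $b$ to $b^i$ among the points of $C$ that are $\bot$ on $I$. As $b_i\ne c_i$, it has a first point that differs from $b$ on $J$. The differences on $J$ can only be changes from colours to $\bot$. This point violates the clause and contradicts maximality.

\smallskip\emph{Step 5. We have $|J|\le2$.}

Otherwise fix all but three coordinates in $J$ to $\bot$. We obtain a definable set $T$ that projects onto $x_1=c_1\vee x_2=c_2\vee x_3=c_3$, with connected fibres by Step 3. We construct a definable $P$, whose slices are taken with respect to $x_1$.

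If $c_2\ne c_3$, obtain $P$ from $T$ by identifying $x_2$ and $x_3$. Projection to this coordinate maps $P_{c_1}$ onto $\kb$, and $P_\bot$ onto the discrete set $\{c_2,c_3\}$.

If $c_2=c_3=c$, take $O,e,e'$ from Step 1 and let $P=T\wedge O(x_2,x_3)$. Projection to $(x_2,x_3)$ maps $P_{c_1}$ onto $O$, and $P_\bot$ onto the set of pairs in $O$ with an entry $c$. This set contains the distinct pairs $(c,e')$ and $(e,c)$. By Step 3, $\{x\mid(x,\bot)\in O\}$ is connected. It contains $e$ and omits $\bot$, so $(c,\bot)\notin O$. Likewise $(\bot,c)\notin O$. So the image of $P_\bot$ consists of total pairs and is discrete.

In both cases $P_\bot$ is disconnected. But $P_{c_1}$ is connected, since its projection is an open map with connected fibres onto a connected space. So $c_1$ is a detour, contradicting Step 2.

\smallskip By Steps 4 and 5, $C$ is a conjunction of clauses of length at most two. It is therefore closed under $\maj$.
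\end{proof}

\subsection{Arithmetic from a single loop}

We have no control over the shape of the loop just found. We use two copies of it that share one variable, and multiply integers by means of centralisers. The latter device is known from word equations with counting constraints \cite{bs,cg}.

\begin{proposition}\label{prop:hard}
If $\Gamma$ is wild and $nd\ge2$, then $\Ex_{n,d}(\Gamma)$ is $\Sigma^0_1$-hard, even for pointwise satisfiable criteria. If $nd\ge5$, this holds with one fixed list of regions that do not depend on the data.
\end{proposition}
\begin{proof}
\emph{The groups.} By Proposition~\ref{prop:wild}, some set $Q$ given by a conjunction of constraints has a component that is not simply connected. Take one with the fewest variables. The components of its slices are then simply connected, so Lemma~\ref{lem:graph} applies and $\mathcal G(Q)$ has a cycle. Choose a vertex $(\bot,C)$ on the cycle and a total $q\in C$. The group $F_0=\pi_1(Q,(0,q))$ is free and non-trivial. Let $\alpha$ belong to a free basis. Put
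\[ P_i=\{(x,y_1,y_2)\mid(x,y_i)\in Q\}\quad(i=1,2),\qquad P=P_1\cap P_2,\qquad *=(0,q,q). \]
The slices of $P$ are the sets $Q_z\times Q_z$, so $F=\pi_1(P,*)$ is free by Lemma~\ref{lem:graph}. Each $P_i$ is the product of $Q$ with a contractible space, so the inclusions induce homomorphisms $p_1,p_2:F\to F_0$.

Since $q\in Q_\bot$, the contractible set $\kb\times\{q\}$ lies in $Q$. Hence $(x,y)\mapsto(x,y,q)$ and $(x,y)\mapsto(x,q,y)$ map $Q$ into $P$, and the respective images $a,b\in F$ of $\alpha$ satisfy
\[ p_1(a)=p_2(b)=\alpha,\qquad p_2(a)=p_1(b)=1. \]
An element of $F$ that some $p_i$ maps to $\alpha$ is non-trivial and not a proper power. As $F$ is free, such an element generates its own centraliser. This applies to $a$, and to $a^\xi b$ for every $\xi\in\mathbb Z$.

\smallskip\emph{The equations.} Integer solvability of finite sets of equations $\xi=1$, $\xi+\eta=\zeta$ and $\xi\eta=\zeta$ is $\Sigma^0_1$-complete \cite{matiyasevich}. For each integer unknown $\xi$ take an unknown $g_\xi\in F$ with $[g_\xi,a]=1$. This says that $g_\xi$ is a power of $a$, and we read its exponent as the value of $\xi$. The first two kinds of equation become $g_\xi=a$ and $g_\xi g_\eta=g_\zeta$. For $\xi\eta=\zeta$ take fresh unknowns $h,h'$ and require
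\[ [h,ab]=1,\quad p_1(h)=p_1(g_\eta),\quad [h',g_\xi b]=1,\quad p_2(h')=p_2(h),\quad p_1(h')=p_1(g_\zeta). \]
The first two conditions say that $h=(ab)^\eta$, the next two that $h'=(a^\xi b)^\eta$, and the last that $\alpha^{\xi\eta}=\alpha^\zeta$. So it is $\Sigma^0_1$-hard to solve finite sets of equations $w=1$, $p_1(w)=1$ and $p_2(w)=1$, where $w$ ranges over group words in $a$, $b$ and unknowns.

\smallskip\emph{The system.} Take a wedge of circles, one for each of $a$, $b$ and the unknowns. For each equation attach a disc along its word. Require the value $*$ at the wedge point and values in $P$ on the circles. On each closed disc require values in $P$, $P_1$ or $P_2$, according to the type of its equation.

We must also force the circles for $a$ and $b$ to represent these elements. The sets ${\uparrow}z=\{z'\mid z'\ge z\}$ for $z\in P$ are open and contractible, and they cover $P$. Cut a loop representing $a$ into finitely many arcs, the $j$-th lying in some ${\uparrow}z_j$. By inserting at each cut point an excursion to a total tuple above it and back, we arrange that the loop has total values $t_j$ at the cut points. Require these values at the cut points, and values in ${\uparrow}z_j$ on the $j$-th arc. These requirements use only the tests $\{c\}$. Some loop satisfies them, and every such loop represents $a$, since each ${\uparrow}z_j$ is simply connected. Treat $b$ in the same way.

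Triangulating gives a system over a $2$-dimensional complex $B$, computable from the equations. A solution on the circles assigns elements of $F$ to the unknowns, and every assignment occurs. It extends over a disc iff the corresponding equation holds. So the system has a solution iff the equations do. At each single point of $B$ the constraints are satisfied by $*$ or by some $t_j$.

\smallskip\emph{The criterion.} All points $o_{\ldots}\in\X$ below are rational and distinct. Add rules with guard $D_n$ that force colour $c$ at a point $o_c$, for each $c\in\kk$. The regions $\{o_c\}$ and $\{o_0,o_1\}$ then stand for the constants $c$ and $\bot$ in constraints.

The data sets with all labels $0$ form a cube $[0,1]^{nd}$. Let $\phi$ map $B$ to this cube, affinely on simplices, with the vertices going to distinct rational points of a parabola. Then $\phi$ is injective on each simplex. For each variable $v$ and closed simplex $\sigma$, take a point $o_{v,\sigma}$ and the polyhedral region
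\[ A_{v,\sigma}(s)=\{o_{v,\sigma}\}\cup\{o_{v,\tau}\mid s\in\phi(\sigma\cap\tau)\}. \]
For $z\in\sigma$, injectivity gives $A_{v,\sigma}(\phi(z))=\{o_{v,\tau}\mid z\in\tau\}$, which does not depend on $\sigma$. For each constraint and each simplex $\sigma$ of its subcomplex, add the corresponding rule with guard $\phi(\sigma)$ and regions $A_{v,\sigma}$.

If $L$ meets this criterion, put $u_v(z)=L(\phi(z))[A_{v,\sigma}(\phi(z))]$ for $z\in\sigma$. This is well defined and continuous on each simplex, so it is a solution. Conversely, given a solution $u$, the sets
\[ E_c=(D_n\times\{o_c\})\cup\{(\phi(z),o_{v,\tau})\mid z\in\tau,\ u_v(z)=c\} \]
are separated, because $\phi$ embeds each $\tau$. Lemma~\ref{lem:nearest} gives a learner whose values on the regions dominate $u$, so it meets the criterion. Different preimages $z$ of one data set involve disjoint sets of points $o_{v,\tau}$, so the criterion is pointwise satisfiable.

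If $nd\ge5$, put the vertices on the moment curve instead. Then $\phi$ is an embedding, and the same argument works with a single constant region $\{o_v\}$ for each variable $v$ of $P$.
\end{proof}

\subsection{The trichotomy}

\begin{theorem}\label{thm:main}
Let $k\ge2$ and let $\Gamma$ be a vocabulary.
\begin{enumerate}
\item If $\Gamma$ is tame, existence of a learner is decidable for all $\Gamma$-criteria. For fixed $n,d$, the problem $\Ex_{n,d}(\Gamma)$ is polynomial-time equivalent to $\mathrm{CSP}(\Gamma,\le)$, and is in P or NP-complete.
\item If $\Gamma$ is wild, $\Ex_{n,d}(\Gamma)$ is $\Sigma^0_1$-complete whenever $nd\ge2$, even for pointwise satisfiable criteria. It is decidable for $nd=1$.
\end{enumerate}
Whenever a learner meeting a $\Gamma$-criterion exists, a computable one can be computed from the criterion.
\end{theorem}
\begin{proof}
The constraint satisfaction problem of every finite relational structure is in P or NP-complete \cite{bulatov,zhuk}. With Proposition~\ref{prop:tame} this gives the first item. The rest follows from Propositions~\ref{prop:compact}, \ref{prop:tame} and~\ref{prop:hard}.
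\end{proof}

All three complexities occur in Example~\ref{ex:vocab}. Each of the two families of clauses gives P, being preserved, along with $\le$, by a majority or a semilattice operation \cite{jcg}. The not-all-equal relation on $\{0,1\}^3$ is tame and gives NP-completeness.

\paragraph*{Solution spaces in the constraint literature}
The two tameness conditions are modelled on the componentwise bijunctive and the OR-free or NAND-free Boolean relations of Gopalan, Kolaitis, Maneva and Papadimitriou \cite{gkmp}, and so is the linear bound in Lemma~\ref{lem:tame}. Their dichotomy concerns connectivity of solutions, a decidable question. Kimura \cite{kimura} approaches it with partial operations.

That algebraic operations trivialise homotopy goes back to \cite{taylor,lz}. Schnider and Weber \cite{sw} in the Boolean case, and Meyer and Opr\v{s}al \cite{meyer,mo} for finite domains, show that tractable constraints have topologically trivial solution spaces, whereas hard ones are universal once variables may be projected away. A learner has to choose every auxiliary value continuously, so projection is not available to us. This is why our border lies inside the NP-hard vocabularies, and why Proposition~\ref{prop:wild} is needed.

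\section{Guaranteed accuracy on the training data}
\label{sec:accuracy}

As noted in \cite{cmpr}, a learner cannot reproduce all labels of contradictory data. We now ask how many it has to give up. For rational $r\ge0$ and $s=(x_i,y_i)_{i\le n}$, let $e_r(f,s)$ count the indices $i$ with $f[\overline B(x_i,r)]\ne y_i$. For $r=0$ this is the training error, and for $r>0$ it also counts points without a robustness certificate. For non-empty compact semialgebraic $G\subseteq D_n$ put
\[ \opt_r(G)=\max_{s\in G}\min_f e_r(f,s),\qquad \err_r(G)=\min_L\max_{s\in G}e_r(L(s),s). \]

\begin{proposition}\label{prop:two}
The number $\opt_r(G)$ is computable, and $\opt_r(G)\le\err_r(G)\le2\opt_r(G)$. A learner attaining the upper bound can be computed.
\end{proposition}
\begin{proof}
Two indices \emph{conflict} at $s$ if their labels differ and their balls meet. Then $\min_fe_r(f,s)$ is the least size of a set of indices meeting all conflicts. So $m=\opt_r(G)$ is first-order definable, hence computable. Clearly $m\le\err_r(G)$.

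A set meeting all conflicts at $s$ also does so near $s$. Take a finite partition of unity $(\psi_j)$ on $G$ and sets $C_j$ of size at most $m$ such that $C_j$ meets all conflicts wherever $\psi_j>0$. Put $w_i=\sum_{j:\,i\in C_j}\psi_j$. Then $\sum_iw_i\le m$, and $w_i+w_{i'}\ge1$ for conflicting indices. We round as for vertex cover \cite{hochbaum}. Choose $0<\theta<\frac12$ with $m/\theta<2m+1$. The sets
\[ E_c=\{(s,x)\mid s\in G,\ \exists i\ (y_i=c,\ w_i(s)\le\theta,\ x\in\overline B(x_i,r))\} \]
are closed and disjoint. The learner from Lemma~\ref{lem:nearest} errs only on indices with $w_i(s)>\theta$, and there are at most $2m$ of these. Proposition~\ref{prop:compact} computes a learner with this guarantee.
\end{proof}

The example in the introduction shows that the factor $2$ can be attained. Whether $\err_r(G)\le1$ is decidable by Theorem~\ref{thm:main}, since ``at most one error'' is a conjunction of clauses of length two. With a larger allowance this fails.

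\begin{theorem}\label{thm:five}
Let $\X=[0,1]$. It is undecidable whether a polyhedron $G\subseteq D_{33}$ with $\opt_0(G)=3$ satisfies $\err_0(G)\le5$. Hence no algorithm computes an upper bound for $\err_0$ that is always within a factor less than $6/5$ of it.
\end{theorem}
\begin{proof}
By \cite[Theorem 1.1(a)]{ckmvw} it is undecidable, given finite simplicial complexes $A\subseteq B$ with $\dim B=4$, whether a given simplicial map from $A$ to a fixed $2$-sphere extends continuously to $B$. Composing with a fixed homotopy equivalence, we may take a rational piecewise linear map $g:A\to\partial[-1,1]^3$ and ask for an extension $B\to\mathbb R^3\setminus\{0\}$. (Franek and Kr\v{c}\'al \cite{fk} use this problem in a similar way for robust zeros.) The sets $K_i^\pm=\{z\in A\mid g_i(z)=\pm1\}$ cover $A$.

Call a continuous $u:B\to\kb^3$ \emph{good} if $u_i=0$ on $K_i^-$, $u_i=1$ on $K_i^+$, and at every point some $u_i$ lies in $\{0,1\}$. The signs of the coordinates of an extension give a good map. Conversely, for good $u$ choose continuous $h_i:B\to\mathbb R$ that are positive exactly where $u_i=1$ and negative exactly where $u_i=0$. Then $h=(h_1,h_2,h_3)$ avoids $0$. At each point of $A$, the vectors $h$ and $g$ share a strict sign in some coordinate, so the linear homotopy between them avoids $0$. By the homotopy extension property, $g$ extends. Thus $g$ extends iff there is a good map.

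Subdivide $B$ so that the $K_i^\pm$ are full subcomplexes, and take rational piecewise linear $\lambda_i^\pm:B\to[0,\frac1{10}]$ with zero sets $K_i^\pm$. Put $o_i=i/4$. For $z\in B$ let the data set $s(z)$ consist of
\begin{itemize}
\item the pair $(o_i,0),(o_i,1)$, for $i=1,2,3$;
\item three copies each of $(o_i-\lambda_i^-(z),0)$ and $(o_i+\lambda_i^+(z),1)$, for $i=1,2,3$;
\item nine points with label $0$, namely the coordinates of $z$ under a rational piecewise linear embedding $B\to[0,\frac1{10}]^9$.
\end{itemize}
Then $z\mapsto s(z)$ is a homeomorphism onto a polyhedron $G\subseteq D_{33}$. Conflicts occur only at the $o_i$. As $K_i^-\cap K_i^+=\emptyset$, one of the two labels occurs just once at each $o_i$, so $\opt_0(G)=3$.

Suppose $L$ makes at most five errors throughout $G$, and put $u_i(z)=L(s(z))(o_i)$. The $i$-th pair costs one error if $u_i\in\{0,1\}$ and two otherwise, so some $u_i$ lies in $\{0,1\}$. A wrong value of $u_i$ on $K_i^\pm$ would cost three errors on top of at least three from the pairs. So $u$ is good.

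Conversely let $u$ be good. For $c\in\{0,1\}$, let $E_c$ consist of the points $(s(z),o_i)$ with $u_i(z)=c$, and the points $(s(z),x)$ for which $(x,c)$ occurs in the last two items of the list. A point of the second kind with $x=o_i$ is also of the first kind, since $u$ is good. So over each $o_i$, the set $E_c$ corresponds to the open set $u_i^{-1}(c)$ and $\overline{E_c}$ to its closure. Away from the $o_i$, the closures of $E_0$ and $E_1$ lie over disjoint intervals. Hence $E_0$ and $E_1$ are separated. The learner from Lemma~\ref{lem:nearest} errs only on the three pairs, and makes at most $2+2+1$ errors.

An upper bound as in the statement would be below $6$ iff $\err_0(G)\le5$.
\end{proof}

\section{Reflections on the notion of a learner}
\label{sec:reflections}

\paragraph*{Dependence on names}
For a pointwise satisfiable criterion on a compact domain, one can always search through the finite classifiers until one is verified. The result depends on the name of the training data, that is, on the approximations in which the data happen to arrive. So this procedure is not a learner in the sense of \cite{cmpr}. Our undecidability results are about the demand that equal data give equal classifiers. They do not restrict training that may depend on rounding or on random choices.

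\paragraph*{The size of learners}
Whether a $\Gamma$-criterion is met by a learner given by $N$ coloured balls, with real centres and radii, is a first-order question and hence decidable. For wild $\Gamma$, it follows that the number of balls needed, when a learner exists, has no computable bound in the length of the criterion. In particular the search in Proposition~\ref{prop:compact} cannot be replaced by an algorithm with a computable time bound.

\paragraph*{Other undecidable questions about learning}
Learnability is known to be undecidable for hypothesis classes presented by programs \cite{sterkenburg}, and can be independent of set theory \cite{bhmsy}. Particular training tasks on real data are known to have no computable solution \cite{aadft,bffk}. In Theorems~\ref{thm:main} and~\ref{thm:five} the input is only a finite list of rational polytopes, and whether every data set has an acceptable classifier is decidable. Undecidability enters only when these classifiers have to be assembled into one learner.

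\section{Future work}

We do not know whether $\err_0(G)\le m$ is decidable for $m\in\{2,3,4\}$, nor where between $6/5$ and $2$ the best computable approximation factor lies. For regions that do not depend on the data, Proposition~\ref{prop:hard} leaves the dimensions $nd\in\{2,3,4\}$ open.

Our criteria speak about one run of the learner at a time. Robustness against added training data, as in the operation $\mathrm{robustPoint}$ of \cite{cmpr}, compares several runs and calls for a classification of its own. The same is true of classifiers that return sets of colours, since Lemma~\ref{lem:graph} relies on $\bot$ being the only partial answer.

\end{document}
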